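# The Resolution Limit of Representational Similarity Analysis with Sparsely Sampled Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Representational similarity analysis (RSA) often compares two neural populations through the rank correlation of their similarity matrices. Centered kernel alignment (CKA) can be corrected for recording only $Q$ neurons. We determine how far this is possible for rank correlations and other entrywise comparisons. We assume bounded, centered, noise-free responses and independent sampling of neurons and of $P$ stimuli.

For populations of dimension at least $\gamma$ whose similarities are not heavily tied, the minimax error for Spearman's and Kendall's correlations has order $\min\{1,\sqrt{\gamma/(Q\log n)}\}$, where $n=\min(P,\gamma)$, whenever $n$ is large and this quantity is at least $n^{-1/5}$. Thus more than $\gamma/\log\gamma$ neurons are needed for consistency however many stimuli are shown, whereas $\gamma^{1/2+\delta}$ neurons and stimuli suffice for CKA.

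We also find a sharp resolution limit, for similarities of size $\gamma^{-1/2}$, dimension slightly below $\gamma$, and $P\ge\gamma^{1/2+\delta}$. Two joint distributions of matrix entries can be told apart exactly when their Fourier transforms differ on an explicit ellipse. Consequently, between $\gamma^{1/2+\delta}$ and $O(\gamma/\log\gamma)$ neurons, the only continuous scale-invariant comparisons of entries that can be estimated are functions of CKA over distinct stimuli. If instead the dimension is at least $\gamma$, linear readouts are sub-Gaussian and $P$ is superpolynomial, then $Q\gg\sqrt\gamma$ suffices for all of them.

**Keywords:** RSA; CKA; Neuron Sampling; Deconvolution; Minimax Estimation

## Introduction

RSA describes a population by the similarity of its responses to each pair of stimuli, and compares two populations by correlating the resulting matrices (Kriegeskorte et al., 2008). Rank correlations are widely recommended for this step, because they do not assume a linear relation between the matrices (Nili et al., 2014; Schütt et al., 2023). A linear version of RSA is equivalent to CKA (Kornblith et al., 2019; Williams, 2024).

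Experiments record a small fraction of a population. Chun et al. (2025) showed that this attenuates CKA by an amount governed by the ratio of dimension to recorded neurons. They gave an estimator that corrects the attenuation, and they proposed applying it to RSA as well. Their correction works because CKA is built from quadratic functions of the matrix entries. Ranks are not polynomials, and the proposal leaves open whether rank-based RSA can be corrected at all.

We answer this question, and the broader one of what a sparse recording reveals about the scatter plot of one similarity matrix against another. Under the assumptions below, neuron sampling acts on the distribution of points in this plot as a low-pass filter with a sharp cutoff. CKA depends only on the curvature of the Fourier transform at the origin, so it survives a very narrow passband. Rank correlations need a wide one.

## Problem Statement

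In a population of dimension $\gamma$, the similarity of two random stimuli has root mean square about $\gamma^{-1/2}$. Recording $Q$ neurons measures it with an error of about $Q^{-1/2}$. When $Q\ll\gamma$, the error swamps a typical entry.

There are many entries, so their distribution might still be recoverable. However, all entries are computed from the same neurons. Their errors are dependent, and the law of the errors is unknown. We ask which features of the distribution of the true entries can be estimated, and from how many neurons and stimuli.

## Our Contribution

For bounded, centered responses, we prove the following.

- One estimator corrects the whole distribution of entries for neuron sampling. It rests on the fact that high dimension forces the errors of different entries to be nearly uncorrelated (Lemma 1).
- In the absence of heavy ties, this estimator attains the minimax rate for rank-based RSA, down to errors of $\min(P,\gamma)^{-1/5}$ (Theorem 1).
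- In an asymptotic regime described below, we find the exact set of recoverable frequencies (Theorem 2). Below the order $\gamma/\log\gamma$, CKA is the only continuous scale-invariant entrywise comparison that can be recovered (Theorem 3).
- For sub-Gaussian readouts, a very large stimulus set reduces the neuron requirement to $Q\gg\sqrt\gamma$ (Theorem 4).

## Definitions

### Populations and recordings

Stimuli $x$ are drawn from a fixed distribution. Population $a$ is a distribution over tuning curves $\phi_a(\cdot,w)$, with $|\phi_a|\le1$ and $\mathbb E_x\phi_a(x,w)=0$. Its kernel and HSIC value are
$$k_a(x,y)=\mathbb E_w[\phi_a(x,w)\phi_a(y,w)],\qquad \mathcal H_a=\mathbb E_{x,y}[k_a(x,y)^2].$$
Population $b$ is defined likewise. We call $1/\mathcal H_a$ the *dimension*. For responses $\pm1$ it equals the participation ratio. In general the two agree up to a constant factor when the average response variance is bounded below.

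The class $\mathcal P(\Gamma)$ consists of pairs of populations with $\mathcal H_a,\mathcal H_b\le1/\Gamma$, where two independent stimuli coincide with probability at most $1/\Gamma$.

A recording consists of the responses of $Q_a$ and $Q_b$ neurons to $P$ shared stimuli, all drawn independently. The experimenter knows which stimuli are repeats. We write $Q=\min(Q_a,Q_b)$.

### The scatter law and its comparators

Fix a scale $\gamma$ and put $\kappa=\sqrt\gamma\,(k_a,k_b)$. The *scatter law* $\nu$ is the law of $\kappa(x,y)\in\mathbb R^2$ given $x\ne y$. As is usual in RSA, the diagonal is omitted. The characteristic function of $\nu$ is $\Psi_\nu(t)=\int e^{it\cdot u}\,d\nu(u)$.

For independent $(X_j,Y_j)\sim\nu$, Spearman's and Kendall's correlations are
$$\rho=3\,\mathbb E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_3)],\qquad \tau=\mathbb E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_2)].$$
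These are the population versions of $\rho_a$ and $\tau_a$ in Schütt et al. (2023). We also put
$$\mathrm{CKA}(\nu)=\frac{\mathbb E[X_1Y_1]}{\sqrt{\mathbb E X_1^2\;\mathbb E Y_1^2}}.$$
This is CKA over distinct stimuli. It equals the usual CKA when the stimulus distribution has no atoms.

Let $\mathcal D$ be the set of centered laws on $\mathbb R^2$ with finite second moments and atomless marginals. A *comparator* is a function $F:\mathcal D\to\mathbb R$ that is continuous in the Wasserstein distance $W_2$ and unchanged by positive rescaling of either coordinate. CKA, $\rho$ and $\tau$ are comparators.

We call $F$ *estimable* over a class if some estimator converges in probability to $F(\nu)$ along every sequence of pairs in the class whose scatter laws converge in $W_2$, as $\gamma\to\infty$, to some $\nu\in\mathcal D$.

## Existing Estimators

The plug-in estimator applies a comparator to the recorded similarity matrices. Song et al. (2012) removed the stimulus-sampling bias of HSIC, and Chun et al. (2025) removed its neuron-sampling bias. Xiong et al. (2026) bounded the variance of the resulting estimator of squared kernel distance under both kinds of sampling. These results concern quadratic functions of the entries.

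Other work concerns spectral quantities. It includes moment estimators (Kong & Valiant, 2017; Chun et al., 2024), shape distances from limited stimuli (Pospisil et al., 2024), and CKA and CCA from limited neurons (Kang et al., 2025). Schütt et al. (2023) developed bootstrap inference over subjects and stimuli for general comparators. We know of no earlier minimax theory for rank-based RSA under neuron sampling.

## The Product Estimator

Put $q_a=Q_a-Q_a^{3/4}$ and use the first $J_a\sim\mathrm{Poisson}(q_a)$ neurons of $a$. Do the same independently for $b$. For a pair $e=\{i,j\}$ of stimulus indices, let $d_\alpha(e)=\phi_a(x_i,w_\alpha)\phi_a(x_j,w_\alpha)$, and define $d'_\beta(e)$ similarly for $b$. Set
$$Z_t(e)=\prod_{\alpha\le J_a}\Big(1+\frac{it_a\sqrt\gamma\,d_\alpha(e)}{q_a}\Big)\prod_{\beta\le J_b}\Big(1+\frac{it_b\sqrt\gamma\,d'_\beta(e)}{q_b}\Big),\qquad \widehat\Psi(t)=\binom P2^{-1}\sum_eZ_t(e).$$
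Given the stimuli, $Z_t(e)$ is exactly unbiased for $e^{it\cdot\kappa(x_i,x_j)}$.

By Chebyshev's inequality, the Poisson counts exceed the available neurons with probability at most $2Q^{-1/2}$. We analyze the estimator as if the neurons were always available, and count that event as a failure.

**Lemma 1.** *Let $\lambda=\gamma(t_a^2/q_a+t_b^2/q_b)$. For every pair in $\mathcal P(\Gamma)$ and an absolute constant $C$,*
$$\mathbb E\,|\widehat\Psi(t)-\Psi_\nu(t)|^2\le C\Big(\frac{\lambda}{\sqrt\Gamma}+\frac{e^\lambda}{\min(\Gamma,P^2)}+\frac1P\Big).$$

The factor $e^\lambda$ is the familiar cost of undoing Gaussian noise. The lemma says that the matrix supplies the equivalent of $\min(\Gamma,P^2)$ independent entries with which to pay it.

The second derivatives of $Z_t$ at zero are sums over distinct neurons. They are the statistics of Chun et al. (2025), specialized to centered data.

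**Lemma 2.** *Fix $\delta>0$. If $\Gamma=\gamma^{1-o(1)}$ and $P,Q\ge\gamma^{1/2+\delta}$, the second moments of $\nu$ can be estimated with error tending to zero in probability, uniformly over $\mathcal P(\Gamma)$.*

## Limits of Recovery

### Rank correlations

Ranks are unstable when many similarities nearly tie. Let $\mathcal P_L(\gamma)$ be the pairs in $\mathcal P(\gamma)$ for which each marginal of $\nu$ gives every interval $I$ mass at most $L|I|+\gamma^{-1/2}$.

**Theorem 1.** *There are absolute constants $C,L_0,n_0$ with the following property. Let $L\ge L_0$, $n=\min(P,\gamma)\ge n_0$ and*
$$\Delta=\min\Big\{1,\sqrt{\frac{\gamma}{Q\log n}}\Big\}.$$
*If $\Delta\ge n^{-1/5}$, then*
$$\frac{\Delta}{C}\;\le\;\inf_{\hat\rho}\sup_{\mathcal P_L(\gamma)}\mathbb E|\hat\rho-\rho|\;\le\;CL\Delta,$$
*and the same holds for $\tau$. For smaller $\Delta$, the upper bound holds with $n^{-1/5}$ in place of $\Delta$.*

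*The lower bound holds for $\pm1$ responses with both participation ratios in $[\gamma,3\gamma]$, even if the better-sampled population is revealed completely.*

Hence, for fixed $L\geq L_0$ and $n\to\infty$, rank-based RSA can be estimated uniformly consistently if and only if $Q\log\min(P,\gamma)\gg\gamma$.

### The resolution limit

For the next two theorems, fix any sequence $\Gamma=\Gamma(\gamma)$ with
$$\Gamma/\gamma\to0,\qquad \log\Gamma/\log\gamma\to1. \tag{1}$$
The ratio $\Gamma/\gamma$ may decay arbitrarily slowly.

Call two laws $\nu_0,\nu_1$ *distinguishable* if some test identifies the limit, with probability tending to one, along every sequence in $\mathcal P(\Gamma)$ whose scatter laws converge in $W_2$ to one of them.

**Theorem 2.** *Assume (1) and $P\ge\sqrt\gamma$. Suppose $Q_a\log\gamma/\gamma\to c_a$ and $Q_b\log\gamma/\gamma\to c_b$, with $c_a,c_b\in(0,\infty]$. Two centered laws with finite second moments are distinguishable if and only if their characteristic functions differ somewhere in*
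$$B=\Big\{t\in\mathbb R^2:\ \frac{t_a^2}{c_a}+\frac{t_b^2}{c_b}<1\Big\}.$$
*If they agree on $B$, the laws remain indistinguishable when the complete tuning curves of the recorded neurons are observed.*

The estimator $\widehat\Psi$ therefore reaches the exact boundary of what can be learned.

### The special role of CKA

**Theorem 3.** *Assume (1) and $P,Q\ge\gamma^{1/2+\delta}$ for a fixed $\delta>0$.*

1. *If $Q\gg\gamma/\log\gamma$, every comparator is estimable over $\mathcal P(\Gamma)$.*
2. *If $Q_a,Q_b=O(\gamma/\log\gamma)$, a comparator is estimable over $\mathcal P(\Gamma)$ if and only if it is a function of CKA.*

*In the second case, for every $\varepsilon>0$ there are indistinguishable laws with the same CKA such that $\rho,\tau\ge1-\varepsilon$ for one and $\rho,\tau\le-1+\varepsilon$ for the other.*

### When stimuli can replace neurons

A *linear readout* of a population is a function in the closed $L^2$ span of its tuning curves.

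**Theorem 4.** *Fix $K$. Consider the pairs in $\mathcal P(\gamma)$ for which every linear readout $f$ of either population satisfies $\|f\|_p\le K\sqrt p\,\|f\|_2$ for all $p\ge2$. If $Q/\sqrt\gamma\to\infty$ and $\log P/\log\gamma\to\infty$, every comparator is estimable over this class.*

## Linear Example

Let $x$ be uniform on $\{\pm1\}^\gamma$, and let both populations consist of the $\gamma$ coordinates of $x$. The kernels are identical, the pair lies in $\mathcal P_1(\gamma)$ for large $\gamma$, and $\rho\to1$.

Take $Q_a=Q_b=Q\to\infty$ with $Q=o(\gamma)$. The two recorded similarities are Rademacher sums whose coefficient vectors have expected cosine at most $Q/\gamma$. By the central limit theorem they are asymptotically independent. The plug-in Spearman correlation therefore tends to $0$, even with unlimited stimuli.

The estimator of Theorem 1 tends to $1$ once $Q\gg\gamma/\log\gamma$ and $P\ge\sqrt\gamma$. By Khintchine's inequality the readouts are sub-Gaussian, so Theorem 4 also applies.

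## Practical Implications in Neuroscience

**Brain-to-brain alignment.** When both areas are sparsely sampled, Theorem 3 gives a statistical reason to report corrected CKA. Without further assumptions, even the sign of a nearly perfect rank correlation can be undetermined.

**Brain-to-model alignment.** Complete access to the model turns the ellipse $B$ into a strip. It does not improve the order of the error in Theorem 1.

**Experimental design.** In the setting of Theorem 1, reducing the neuron count to $\gamma/s$ requires $\log P\gg s$. This exchange stops working once $s$ reaches order $\log\gamma$. Theorem 4 gives a tail condition under which it continues much further.

## Discussion

Logarithmic gains are classical in deconvolution with independent errors of known Gaussian law (Carroll & Hall, 1988; Fan, 1991). They also occur for nonsmooth functionals (Cai & Low, 2011; Valiant & Valiant, 2011). Our perturbations with matching low frequencies come from that tradition. Entrywise functionals of sparse correlation matrices were studied by Fan et al. (2015).

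Several other tools are borrowed. Poisson products are a standard unbiased estimator of exponentials (Beskos et al., 2006). The Brownian exit rule in Section C is Wald's (1947) sequential test, used here to compare experiments in the spirit of Brown et al. (2004). What is new is the control of the dependent errors by dimension alone, and the construction of valid bounded populations that meet the resulting limit.

The results have limitations:

- The lower bounds are worst-case statements, and the gain in Theorem 1 over the scale $Q\asymp\gamma$ is only logarithmic.
- The hard populations in Theorems 2 and 3 have between $2\Gamma$ and $4\Gamma$ stimuli. For them, omitting the diagonal changes CKA, so Theorem 3 concerns the version over distinct stimuli.
- We compare inner products. The lower bounds also cover Euclidean distances, since $k(x,x)$ is constant in our constructions. The upper bounds are not claimed for Euclidean distances when $k(x,x)$ varies.
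- We do not treat trial noise or the estimation of mean responses.

## Conclusion

For bounded, centered populations, rank-based RSA can be corrected for neuron sampling, but in the worst case only with more than $\gamma/\log\gamma$ neurons. In the sparse regime of Theorem 3, the second moments behind corrected CKA already determine every comparator that can be estimated.

---

# Supplementary Information

## A. Analysis of the product estimator

### A.1 Two basic facts

For index pairs $e,e'$, write $\kappa,\kappa'$ for their scaled similarities. Put
$$M_a=\mathbb E_w[d_w(e)d_w(e')],\qquad A_a=\gamma M_a/q_a,$$
and define $M_b,A_b$ likewise.

For a Poisson($q$) number of independent marks, $\mathbb E\prod_\alpha(1+f(w_\alpha))=e^{q\mathbb Ef}$. Conditionally on the stimuli, this gives $\mathbb EZ_t(e)=e^{it\cdot\kappa}$ and
$$\mathbb E[Z_t(e)Z_{t'}(e')]=\exp\big(it\cdot\kappa+it'\cdot\kappa'-t_at_a'A_a-t_bt_b'A_b\big). \tag{S1}$$

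The second fact is
$$|M_a|\le1,\qquad \mathbb E M_a^2\le\mathcal H_a\le1/\Gamma\quad\text{whenever }e\ne e'. \tag{S2}$$
To see this, write $M_a^2$ as an expectation over two independent neurons $w,w'$ and integrate the stimuli first. At least two stimulus indices occur in only one of $e,e'$. Each contributes a factor $\tilde k(w,w')=\mathbb E_x[\phi_a(x,w)\phi_a(x,w')]$. The other indices contribute factors of modulus at most one. Hence $\mathbb EM_a^2\le\mathbb E\tilde k^2=\mathcal H_a$.

### A.2 Proof of Lemma 1

Take $t'=-t$ in (S1). The conditional covariance of $Z_t(e)$ and $Z_t(e')$ has modulus $|e^{\lambda M}-1|$, where $M$ is a convex combination of $M_a$ and $M_b$. Since $|M|\le1$,
$$|e^{\lambda M}-1|\le\lambda|M|+e^\lambda M^2 .$$
By (S2), the expectation is at most $\lambda/\sqrt\Gamma+e^\lambda/\Gamma$ when $e\neq e'$. The terms with $e=e'$ are at most $e^\lambda$ and form a fraction $\binom P2^{-1}$.

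The conditional mean of $\widehat\Psi(t)$ is a U-statistic with a kernel of modulus one, so its variance is at most $2/P$. Finally, conditioning on $x\ne y$ changes the mean by at most $2/\Gamma$. ∎

### A.3 Proof of Lemma 2

Let $S_{jl}(e)=(-i)^{j+l}\partial_{t_a}^j\partial_{t_b}^lZ_t(e)|_{t=0}$. Its conditional mean is $\kappa_a^j\kappa_b^l$. For $j+l=2$, average it over $e$, replacing it by zero when the two stimuli coincide.

By (S1), the conditional covariances of $S_{20}$ and $S_{11}$ are
$$4\kappa_a\kappa_a'A_a+2A_a^2\qquad\text{and}\qquad\kappa_a\kappa_a'A_b+\kappa_b\kappa_b'A_a+A_aA_b ,$$
and $S_{02}$ is symmetric to $S_{20}$. We have $\mathbb E|\kappa|^2\le2\gamma/\Gamma=\gamma^{o(1)}$. The averaged covariances are bounded as follows.

- For disjoint pairs, Cauchy–Schwarz and (S2) bound the terms linear in $A$ by $\gamma^{1/2+o(1)}/Q$.
- Overlapping pairs form a fraction at most $4/P$. Their linear terms contribute at most $\gamma^{1+o(1)}/(PQ)$.
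- The quadratic terms contribute at most $C\gamma^2Q^{-2}(\Gamma^{-1}+P^{-2})$.

All three bounds tend to zero.

It remains to control stimulus sampling. For every $x$, the quantity $\mathbb E_yk_a(x,y)^2$ is the quadratic form of $\tilde k$ at a vector of norm at most one. It is therefore at most $\mathcal H_a^{1/2}$. The variance of the conditional mean is at most
$$\frac CP\,\mathbb E_x\big(\mathbb E_y|\kappa|^2\big)^2+\frac C{P^2}\,\mathbb E|\kappa|^4\le\frac{\gamma^{1/2+o(1)}}P+\frac{\gamma^{1+o(1)}}{P^2}\to0 .$$
Dividing by $\Pr(x\ne y)$ changes the target by $O(\gamma/\Gamma^2)$. ∎

## B. Proof of Theorem 1

### B.1 Upper bound

If $\Delta=1$, the bound is trivial. Otherwise $Q\ge n/\log n$, so the Poisson failure probability is $O(n^{-1/5})$.

Put $T=1/(3\max\{\Delta,n^{-1/5}\})$. For $|t_a|,|t_b|\le T$ we have $\lambda\le\frac12\log n$. Lemma 1 then bounds the mean squared error of $\widehat\Psi(t)$ by $Cn^{-1/2}\log n$. Projecting $\widehat\Psi(t)$ onto the unit disc does not increase the error.

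Let $W$ have density proportional to $(\sin(u/4)/u)^4$. Then $\mathbb E|W|<\infty$, and its characteristic function $\omega$ is supported in $[-1,1]$. Define
$$s(u)=\frac1\pi\int_{1/n\le|t|\le T}\omega(t/T)\,\frac{\sin tu}{t}\,dt .$$
Without the cutoff at $1/n$, this integral equals $\mathbb E\operatorname{sgn}(u-W/T)$. The cutoff changes it by at most $|u|/n$. The bound on interval masses gives
$$\mathbb E|s(X_1-X_2)-\operatorname{sgn}(X_1-X_2)|\le C(L/T+\gamma^{-1/2}+1/n),$$
and similarly for $Y$. We also have $|s(u)|\le1+|u|/n$, and $\nu$ has bounded second moments. Replacing both signs by $s$ therefore changes $\rho$ and $\tau$ by at most $CL/T$.

Write $s(u)=\int e^{itu}\,m(dt)$, where $m$ has total variation at most $2\log n$. The smoothed versions of $\rho$ and $\tau$ are
$$3\iint\Psi_\nu(t,t')\Psi_\nu(-t,0)\Psi_\nu(0,-t')\,m(dt)m(dt'),\qquad\iint|\Psi_\nu(t,t')|^2\,m(dt)m(dt').$$
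Substitute the projected $\widehat\Psi$, take real parts, and clip to $[-1,1]$. The added expected error is at most $Cn^{-1/4}(\log n)^{5/2}\le C'n^{-1/5}$. ∎

### B.2 Lower bound

By symmetry, assume $Q_a=Q$.

**Two laws.** Let $h$ be the probability density proportional to $(\sin u/u)^{20}$. Its Fourier transform vanishes outside $[-20,20]$. Put $T=T_0/\Delta$ for a large absolute constant $T_0\geq 40$, so that $T^2\ge512\,Q\log n/\gamma$. On $\mathbb R\times[-1,1]$ define the densities
$$p_\pm(u,v)=\tfrac12h(u)\big[1+\tfrac12\cos Tu\pm\tfrac12\operatorname{sgn}(v)\sin Tu\big].$$
Both are invariant under $(u,v)\mapsto(-u,-v)$, and they have the same marginals.

Integrating by parts twice, the distribution function of the first marginal is
$$F(u)=\int_{-\infty}^uh+\frac{h(u)\sin Tu}{2T}+O(T^{-2}).$$
For continuous marginals $F,G$ we have $\rho=12\,\mathbb E[F(X)G(Y)]-3$. Hence
$$\rho(p_+)-\rho(p_-)=3\int F(u)h(u)\sin Tu\,du=\frac{3}{4T}\int h^2+O(T^{-2}).$$
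The average of $p_+$ and $p_-$ is a product density. Expanding the quadratic form $\tau$ around it shows that $\tau(p_+)-\tau(p_-)$ is two thirds of this gap. Both gaps are at least $c\Delta$.

Now condition both laws on $|u|\le R=\gamma^{1/3}$. This preserves their symmetry and the equality of their marginals. It changes the gaps by $O(\gamma^{-6})$.

**Two random pairs of populations.** Let $N=\lceil2\gamma\rceil$. Draw $(U_{ij},V_{ij})$, $i<j\le N$, independently from $p_+$ or from $p_-$. Extend them to symmetric matrices with zero diagonal. For a small absolute constant $\beta\le1$, put
$$\Sigma^a=I+\beta U/\sqrt\gamma,\qquad\Sigma^b=I+\beta V/\sqrt\gamma .$$
If either matrix is not positive definite, replace it by $I$.

We use Corollary 3.12 of Bandeira and van Handel (2016). Suppose a symmetric $N\times N$ matrix has independent, symmetrically distributed entries bounded by $\sigma_*$, with row variance sums at most $\sigma^2$. Then its norm exceeds $3\sigma+t$ with probability at most $Ne^{-ct^2/\sigma_*^2}$.

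It follows that, except with probability $O(\gamma^{-10})$, both matrices are within $1/4$ of $I$ in operator norm. The same holds after setting any one off-diagonal pair to zero.

Stimuli are uniform on $\{1,\dots,N\}\times\{\pm1\}$. A neuron of $a$ is a vector $g\sim\mathcal N(0,\Sigma^a)$, and its response to $(i,\epsilon)$ is $\epsilon\operatorname{sgn}g_i$. These responses are centered, and
$$k_a\big((i,\epsilon),(j,\epsilon')\big)=\epsilon\epsilon'\,\tfrac2\pi\arcsin\Sigma^a_{ij}.$$
Population $b$ is built in the same way.

With probability tending to one, $1/N\le\mathcal H_a,\mathcal H_b\le1/\gamma$, provided $\beta$ is small. Up to mass $O(1/N)$, the scatter law is the symmetrized empirical law of the $(U_{ij},V_{ij})$, with each coordinate transformed by an odd increasing map of slope at least $2\beta/\pi$.

Apply the Dvoretzky–Kiefer–Wolfowitz and bounded-differences inequalities to these $\binom N2$ independent points. With probability at least $0.9$, the pair belongs to $\mathcal P_{L_0}(\gamma)$, and its rank correlations are within $C/\gamma$ of those of $p_\pm$.

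**The recordings are close in total variation.** Reveal $V$ and the presented stimuli. Switch the entries from $p_+$ to $p_-$ one at a time. The marginal law of $U$ is the same at every stage.

At the step for $(i,j)$, also reveal the other entries of $U$. Let $\Sigma^\circ$ be $I+\beta U/\sqrt\gamma$ with that pair set to zero, and assume $\|\Sigma^\circ-I\|\le1/4$. The failures of this assumption cost $O(\gamma^{-8})$ over all steps. If $i$ or $j$ is not presented, the step has no effect on the recording. At most $9n^2$ steps remain.

In such a step, write $u=U_{ij}$ and $\theta=\beta u/\sqrt\gamma$. Each neuron is the sum of two independent Gaussian vectors. The first has the known covariance $\Sigma^\circ-\frac12(e_ie_i^\top+e_je_j^\top)$. The second is supported on coordinates $i,j$, with variances $\frac12$ and covariance $\theta$. The sum and difference of those two coordinates are independent, with variances $1\pm2\theta$.

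Let $f_u$ be the joint density of these $2Q$ Gaussian variables. By data processing, the step costs at most
$$C\,\Big\|\int_{-R}^Rh(u)e^{iTu}f_u\,du\Big\|_{L^1}. \tag{S3}$$

For a complex variance $s$ with $\operatorname{Re}s\ge\frac12$, the Gaussian density is analytic in $s$. Its $L^1$ norm is $(|s|/\operatorname{Re}s)^{1/2}\le e^{(\operatorname{Im}s)^2}$. Therefore, for $|u|\le R$ and $y\ge0$,
$$\|f_{u+iy}\|_1\le e^{8Qy^2/\gamma},\qquad|h(u+iy)|\le Ce^{20y}(1+|u|)^{-20}.$$

Shift the contour in (S3) up to height $y_0=8\log n/T$. By the choice of $T$, for $0\le y\le y_0$ the integrand has norm at most $C(1+|u|)^{-20}e^{-3Ty/8}$. The top side contributes $O(n^{-3})$, and the vertical sides contribute $O(R^{-20})$.

Summing over the steps gives total variation $O(1/n)$. The targets differ by at least $c\Delta-C/\gamma\ge c\Delta/2$. Le Cam's method for two priors proves the bound. ∎

## C. Proof of Theorem 2

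Suppose first that the characteristic functions differ at some $t\in B$. Then
$$\lambda=\big(t_a^2/c_a+t_b^2/c_b+o(1)\big)\log\gamma,$$
and the coefficient is below one. Lemma 1 makes $\widehat\Psi(t)$ consistent, which gives a test.

Now suppose they agree on $B$. If $B=\mathbb R^2$, the laws are equal, so we may assume $c_a<\infty$. We construct two random pairs of populations with three properties:

- They belong to $\mathcal P(\Gamma)$ with probability tending to one.
- Their scatter laws converge in $W_2$, in probability, to $\nu_0$ and $\nu_1$ respectively.
- The laws of the recorded tuning curves have total variation distance $o(1)$.

This excludes a test. A test that works along every deterministic sequence works uniformly on shrinking $W_2$ neighborhoods, and hence works for these random pairs.

By a diagonal argument, it suffices to give the construction for fixed laws arbitrarily close to $\nu_0,\nu_1$ in $W_2$. Constants below may depend on those laws.

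### C.1 Regularization and a Gaussian comparison

Apply the following operations to both laws, with $\delta,\varepsilon$ small and $R$ large.

1. Divide the coordinates by $1+5\delta$. The characteristic functions now agree on $(1+5\delta)B$.
2. Multiply the measures by $w(u/R)$. Here $w$ is a Schwartz function with $0\le w\le1$, $w(0)=1$ and compactly supported Fourier transform. For large $R$, the transforms still agree on $(1+4\delta)B$. In particular, the masses and means agree. Normalize and center the measures.
3. Mix each law with weight $\varepsilon$ of the density proportional to $(1+|u|^2)^{-4}$.

The resulting laws are centered and have finite fourth moments. They are arbitrarily close to the originals in $W_2$, and their characteristic functions $\Psi_0,\Psi_1$ agree on $(1+4\delta)B$.

Put $\sigma_a^2=\gamma/((1+\delta)Q_a)$. If $c_b<\infty$, define $\sigma_b$ in the same way. If $c_b=\infty$, put $\sigma_b=\varepsilon$. Let $p_0,p_1$ be the two laws convolved with $\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_a^2,\sigma_b^2)$.

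Step 3 gives $p_0(y)\ge c(\log\gamma)^{-4}(1+|y|^2)^{-4}$. Outside $(1+4\delta)B$ we have $t^\top\Sigma t\ge(1+4\delta)\log\gamma$ for large $\gamma$. The derivatives of $\Psi_0-\Psi_1$ through order four are bounded. Plancherel's theorem therefore gives
$$\chi^2(p_1\|p_0)\le(\log\gamma)^{C}\int_{t\notin(1+4\delta)B}(1+|t|)^8e^{-t^\top\Sigma t}\,dt\le\gamma^{-1-3\delta}.$$
By Pinsker's inequality,
$$\mathrm{TV}(p_0^{\otimes m},p_1^{\otimes m})\le\gamma^{-3\delta/2}\qquad\text{for all }m\le\gamma. \tag{S4}$$

From now on, $\nu_0,\nu_1$ denote the regularized laws. If $c_b=\infty$, we also convolve their second coordinates with $\mathcal N(0,\varepsilon^2)$. In that case, adding $\mathcal N(0,\sigma_a^2)$ to the first coordinate alone produces $p_0,p_1$.

### C.2 Populations with a prescribed scatter law

Let $r=\lceil\log^3\gamma\rceil$. Choose $G=\mathbb F_2^d$ with $N=r|G|\in[2\Gamma,4\Gamma)$, and write $\chi_s(g)=(-1)^{s\cdot g}$. Stimuli are uniform on $\{1,\dots,r\}\times G$.

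For $j<i$ and $z\in G$, draw $(U^a_{ij}(z),U^b_{ij}(z))$ independently from $\nu_0$, or from $\nu_1$. We describe population $a$ and drop the superscript. Population $b$ is built in the same way from $U^b$. Put
$$H_{ij}(s)=\gamma^{-1/2}\sum_zU_{ij}(z)\chi_s(z).$$
A neuron draws $s$ uniformly from $G$. It then draws signs $\xi_1,\dots,\xi_r$ in order, with
$$\mathbb E[\xi_i\mid s,\xi_1,\dots,\xi_{i-1}]=\tanh\Big(\sum_{j<i}H_{ij}(s)\xi_j\Big).$$
Its response to $(i,g)$ is $\xi_i\chi_s(g)\mathbf 1\{s\ne0\}$, which is bounded and centered. With $C_{ij}(s)=\mathbb E[\xi_i\xi_j\mid s]$, the kernel is
$$k\big((i,g),(j,g')\big)=\frac1{|G|}\sum_{s\ne0}C_{ij}(s)\chi_s(g+g').$$

Let $v=|G|\operatorname{Var}(U)/\gamma$ be the variance of $H_{ij}(s)$, and put $\eta=rv$. By (1), $\eta\to0$. We claim that, uniformly in $i$ and $s$,
$$\mathbb E\sum_{j<i}\big(C_{ij}(s)-H_{ij}(s)\big)^2=o(\eta). \tag{S5}$$

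Fix $i\ge2$ and $s$, and put $p=i-1$. Write $H=(H_{ij}(s))_{j<i}$ and $b_i=(C_{ij}(s))_{j<i}$. Given the earlier rows of the array, let $\xi,\xi'$ be independent copies of the first $p$ signs. They are independent of $H$. Since $b_i=\mathbb E_\xi[\tanh(H\cdot\xi)\xi]$,
$$\mathbb E|b_i|^2=\mathbb E[(\xi\cdot\xi')\tanh(H\cdot\xi)\tanh(H\cdot\xi')],\qquad\mathbb E[b_i\cdot H]=\mathbb E[(H\cdot\xi)\tanh(H\cdot\xi)].$$

Replace the $p|G|$ independent variables in $H$ by Gaussians of the same variance. The functions $\tanh x\tanh y$ and $x\tanh x$ have bounded third derivatives. Lindeberg's replacement bound changes each expression by at most $Cr\cdot r|G|\gamma^{-3/2}=o(\eta)$.

For Gaussian $H$, the variables $H\cdot\xi$ and $H\cdot\xi'$ have variance $pv$ and correlation $\xi\cdot\xi'/p$. The function $\tanh$ is odd and $|\tanh x|\le|x|$. Its Hermite expansion therefore gives
$$|\mathbb E_H\tanh(H\cdot\xi)\tanh(H\cdot\xi')|\le v\,|\xi\cdot\xi'|.$$
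We also have $x\tanh x\ge x^2-x^4/3$, and $\mathbb E(\xi\cdot\xi')^2=p+D_i$ with $D_i=2\sum_{l<i}\mathbb E|b_l|^2$. Together these give
$$\mathbb E|b_i|^2\le v(p+D_i)+o(\eta),\qquad\mathbb E[b_i\cdot H]\ge pv-\eta^2-o(\eta).$$

By induction, the first inequality gives $\mathbb E|b_i|^2\le3\eta$ and $D_i\le6\eta r\le r$ for large $\gamma$. Since $\mathbb E|H|^2=pv$, we obtain $\mathbb E|b_i-H|^2\le8\eta^2+o(\eta)$. This proves (S5).

For $j<i$, write $k_{ij}(z)$ for the kernel when $g+g'=z$. Parseval's identity gives
$$\sum_z\big(k_{ij}(z)-U_{ij}(z)/\sqrt\gamma\big)^2=\frac1{|G|}\sum_s\big(\mathbf 1\{s\ne0\}C_{ij}(s)-H_{ij}(s)\big)^2 .$$
The expected sum over all $j<i$ is $o(\eta r)$. The average of $(\sqrt\gamma\,k_{ij}(z)-U_{ij}(z))^2$ over $(i,j,z)$ therefore has expectation $o(\eta\gamma/N)=o(1)$.

The remaining distinct pairs have $i=j$. They form a fraction at most $1/r$, and their scaled similarity is $-\sqrt\gamma/|G|\to0$. By the law of large numbers, the scatter law converges in $W_2$, in probability, to the law from which the array was drawn.

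Finally, $\mathcal H_a,\mathcal H_b\le1/N+O(1/\gamma)\le1/\Gamma$ with probability tending to one, and $\Pr(x=y)=1/N$. So the pair belongs to $\mathcal P(\Gamma)$.

### C.3 Simulating neurons from Gaussian observations

Switch from $\nu_0$ to $\nu_1$ one block $(U^a_{ij}(z),U^b_{ij}(z))_{z\in G}$ at a time. There are fewer than $r^2$ steps. At the step for $(i,j)$, reveal all the other blocks.

Suppose we are given
$$Y(z)=U^a_{ij}(z)+\sigma_a\zeta_z,\qquad z\in G,$$
with independent standard Gaussians $\zeta_z$. We show that all $Q_a$ neurons can be simulated from $Y$, except with negligible probability.

Put $t_0=(1+\delta)Q_a/|G|$. Given the array, the variables $\gamma^{-1/2}\sum_zY(z)\chi_s(z)$ are independent across $s$, with law $\mathcal N(H_{ij}(s),1/t_0)$. Multiply them by $t_0$ and interpolate with independent Brownian bridges. This gives, for each $s$, a Brownian path on $[0,t_0]$ with drift $H_{ij}(s)$.

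Generate each neuron in turn, as follows.

1. Draw $s$ and $\xi_1,\dots,\xi_{i-1}$. Their law does not involve the unknown block.
2. Take the increments of the unused part of path $s$ and multiply them by $\xi_j$. Add the known drift $\sum_{l<i,\,l\ne j}H_{il}(s)\xi_l$.
3. Run this process until it hits $\pm1$, and let $\xi_i$ be the value it hits.
4. Draw the later signs. Their conditional laws involve only known blocks.

Brownian motion with drift $\mu$ exits $(-1,1)$ at a point of mean $\tanh\mu$. By the strong Markov property, the simulation would be exact if the paths were infinitely long. It fails only if some path is used beyond time $t_0$.

Relative to the driftless case, the exit time has density $\cosh(\mu)e^{-\mu^2t/2}$, which decreases in $t$. It is therefore stochastically dominated by the driftless exit time. That time has mean one and a finite exponential moment.

Each neuron selects a given path with probability $1/|G|$. A Chernoff bound shows that the path runs out with probability at most $\exp(-c_\delta Q_a/|G|)$. For large $\gamma$ we have $Q_a/|G|\ge\log^2\gamma$. So the probability that any path runs out is $o(1/\gamma)$.

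If $c_b<\infty$, simulate population $b$ in the same way, with independent noise. If $c_b=\infty$, reveal $U^b_{ij}$ exactly and simulate its neurons directly.

In either case, the simulation's input is $|G|$ independent draws from $p_0$ or from $p_1$. By (S4), the total variation distance over all steps is at most
$$r^2\big(\gamma^{-3\delta/2}+o(1/\gamma)\big)\to0. \qquad∎$$

## D. Proof of Theorem 3

**Part 1.** By Lemma 1, the projection of $\widehat\Psi(t)$ onto the unit disc is consistent at every fixed $t$. By Lemma 2, there is a consistent estimate $\hat m$ of $\int|u|^2d\nu$. Choose $\hat\nu$ from a countable $W_2$-dense subset of $\mathcal D$ to minimize, within $1/\gamma$,
$$\int|\widehat\Psi(t)-\Psi_{\hat\nu}(t)|\,e^{-|t|^2}dt+\Big|\hat m-\int|u|^2d\hat\nu\Big|.$$
By dominated convergence, this criterion tends to zero in probability at the true limit $\nu$. So it does at $\hat\nu$. Tightness and uniqueness of characteristic functions give $\hat\nu\to\nu$ weakly. The second moments also converge, so the convergence holds in $W_2$. Thus $F(\hat\nu)\to F(\nu)$ in probability.

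**Part 2.** Suppose $F=f(\mathrm{CKA})$. Evaluating $F$ on Gaussian laws shows that $f$ is continuous on $[-1,1]$. Lemma 2 then makes $F$ estimable.

For the converse we use the following fact.

**Lemma 3.** *Two laws in $\mathcal D$ with the same covariance are $W_2$ limits of pairs of laws in $\mathcal D$ whose characteristic functions agree near zero.*

*Proof.* Let $\sigma=\nu_0-\nu_1$. Let $\psi$ be a real Schwartz function whose Fourier transform equals one on the unit disc. For $R\ge1$, put $f_R=\sigma*R^{-2}\psi(\cdot/R)$.

The measure $\sigma$ annihilates polynomials of degree at most two. Subtracting the second-order Taylor polynomial of $\psi$ gives
$$\int(1+|x|^2)|f_R(x)|\,dx\le C\int\min\{|u|^3/R,\ |u|^2\}\,d|\sigma|(u)\to0\qquad(R\to\infty).$$
Since $\int f_R=0$, its positive and negative parts $f_R^\pm$ have a common mass $m$. Define
$$\nu_0^R=\frac{\nu_0+f_R^-}{1+m},\qquad\nu_1^R=\frac{\nu_1+f_R^+}{1+m}.$$
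These laws have atomless marginals and converge to $\nu_0,\nu_1$ in $W_2$. Their difference is proportional to $\sigma-f_R$, whose Fourier transform vanishes for $|t|\le1/R$. They therefore have a common mean, which tends to zero. Subtracting it completes the proof. ∎

Let $F$ be estimable. Adding neurons cannot hurt, so we may assume $Q_a=Q_b\sim c\gamma/\log\gamma$ with $0<c<\infty$. Then $B$ is bounded.

Take two laws in $\mathcal D$ with the same CKA. Rescale them to have the same covariance, and apply Lemma 3. Shrinking $\nu_0^R$ and $\nu_1^R$ by a common factor makes their characteristic functions agree on $B$. By Theorem 2, the shrunken laws are indistinguishable. Estimability and scale invariance force $F(\nu_0^R)=F(\nu_1^R)$. Letting $R\to\infty$ gives $F(\nu_0)=F(\nu_1)$, so $F$ is a function of CKA.

**The final assertion.** Let $g$ be standard Gaussian. Mix the law of $(g,\pm g)$, with weight $1-\varepsilon'$, and the law of $\sqrt{(1-\varepsilon')/\varepsilon'}\,(g,\mp g)$, with weight $\varepsilon'$.

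Both mixtures have covariance $2(1-\varepsilon')I$. Their rank correlations are $\pm1+O(\varepsilon')$. Apply Lemma 3 and shrink as above. The resulting laws are indistinguishable and have the same covariance. By continuity, their rank correlations are as close to $\pm1$ as we wish. ∎

## E. Proof of Theorem 4

Suppose a function $f$ of $m$ independent stimuli is a linear readout in each variable separately. Apply the hypothesis to one variable at a time, using Minkowski's integral inequality to exchange the $L^2$ and $L^p$ norms. This standard tensorization gives $\|f\|_p\le(K\sqrt p)^m\|f\|_2$.

It applies to the kernels with $m=2$. It applies to $M_a,M_b$ for disjoint pairs with $m=4$. By (S2), for every fixed $p\ge2$,
$$\|\kappa_a\|_p,\ \|\kappa_b\|_p\le K^2p,\qquad\|A_a\|_p,\ \|A_b\|_p\le CK^4p^2\sqrt\gamma/Q\to0 .$$

Fix $j,l$ and average the statistic $S_{jl}(e)$ of Section A.3 over all pairs. By (S1), its conditional covariance is a fixed polynomial in $\kappa,\kappa',A_a,A_b$. Every term contains $A_a$ or $A_b$.

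For disjoint pairs, Hölder's inequality shows that the expectation tends to zero. Overlapping pairs contribute at most $\gamma^{C(j,l)}/P\to0$. The variance of the conditional mean is $O(1/P)$. Conditioning on $x\ne y$ changes the target by $O(\gamma^{-1/2})$, by Cauchy–Schwarz.

Every moment $m_{jl}(\nu)$ of the limiting scatter law thus has a consistent estimate $\hat m_{jl}$. The limit has subexponential tails, so its moments determine it.

Consider the laws in $\mathcal D$ with all moments finite, and take a countable family that is dense among them for convergence of moments. Choose $\hat\nu$ from this family to minimize, within $1/\gamma$,
$$\sum_{j,l}2^{-j-l}\min\{1,|\hat m_{jl}-m_{jl}(\hat\nu)|\}.$$
All moments of $\hat\nu$ converge in probability to those of $\nu$. By the method of moments, $\hat\nu\to\nu$ in $W_2$ in probability. Hence $F(\hat\nu)\to F(\nu)$ in probability for every comparator $F$. ∎
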